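\documentclass[10pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{steps}{\begin{enumerate}[label=\textbf{\arabic*)},wide,labelindent=0pt]}{\end{enumerate}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Im}{\operatorname{Im}}

\title{White residuals from suboptimal forecasters:\\
a moment-problem barrier for whiteness tests on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Whiteness tests, such as the AZ-test of Zambon and Alippi, are used to judge from its residuals whether a spatio-temporal forecaster is optimal. We show how far any test of the residuals can go. Consider scalar signals on at least two nodes, driven by independent noise with unimodal densities. Suppose that at one node the noise has an infinite moment, or polynomials are not dense in its $L^1$ space; Student, Pareto and log-normal noise are examples. Then every autoregression of order $p$ has a measurable forecaster with window $p+3$ whose residuals are \emph{exactly independent} over nodes and time, and whose excess error at each node is any prescribed number. The condition is sharp. If no node satisfies it and the signal is pure noise or a finite moving average, independent residuals force a finite-window forecaster to be optimal up to a constant. For atomless pure noise, we also characterize when one lag suffices. Finally, for autoregressions with any atomless noise, Gaussian included, we obtain exact independence with an almost surely finite random window. Hence no test of the residuals alone has uniform power against measurable suboptimal forecasters, at any sample size.
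\end{abstract}

\section{Introduction}

The smallest achievable error of a forecasting task is rarely known, so trained models are often assessed through their residuals. Zambon and Alippi \cite{za22} brought this practice to time series on the nodes of a graph. Their AZ-test looks for dependence between residuals that are adjacent in space or time. It needs no moment assumptions, and they use it to decide whether a forecaster can be regarded as optimal.

The test uses only signs and only adjacent pairs, so it has room for improvement, and \cite{za22} suggests larger neighborhoods and richer edge statistics. The most that such refinements could establish is that \emph{all} residuals are mutually independent. We ask whether even this would certify the forecaster. The question is nontrivial in the simplest case: can one subtract from white noise a nonconstant function of its last few values, and get white noise again?

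The answer is governed by the classical moment problem. Call a law $\mu$ on $\R$ \emph{rigid} if all its moments are finite and polynomials are dense in $L^1(\mu)$. Call it \emph{flexible} otherwise. Our results, for scalar signals and Borel forecasters, are as follows.
\begin{itemize}
\item One node with flexible unimodal noise, together with a second node with atomless noise, is enough to hide arbitrary errors at every node. Every autoregression of order $p$ then has an arbitrarily bad forecaster with window $p+3$ and exactly independent residuals [Theorem~\ref{th:flex}].
\item With rigid noise and a signal of finite memory, no finite window can do so [Theorem~\ref{th:rigid}]. For unimodal pure noise on a connected graph, this identifies exactly the nodes at which whiteness certifies a $K$-hop forecaster [Corollary~\ref{cor:iff}].
\item For atomless pure noise, a window of length one suffices exactly when a noise law has a spectral gap [Theorem~\ref{th:one}].
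\item For autoregressions with atomless noise, a random finite window always suffices [Theorem~\ref{th:random}]. This bounds the power of every residual test [Corollary~\ref{cor:test}].
\end{itemize}

\begin{table}[ht]
\caption{Does pure noise, with the same law on at least two nodes, admit a nonconstant forecaster with exactly independent residuals?}
\label{tab:laws}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Noise law & Window $1$ & Some fixed window & Random finite window\\
\midrule
Gaussian, Laplace, $\chi^2$, uniform & no & no & yes\\
Log-normal, Pareto & no & yes & yes\\
Student & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:fixed} states the results for fixed windows, and Section~\ref{sec:other} treats one-lag and random windows. Section~\ref{sec:tests} gives the consequences for tests and the examples of Table~\ref{tab:laws}. Full proofs are in the appendices.

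\section{Related Work}
\label{sec:related}

The AZ-test \cite{za22} and its localized version \cite{za26} rest on the principle that dependent residuals reveal a model that can be improved. We study the converse, and nothing below depends on how a test is calibrated.

It is well known that \emph{uncorrelated} series can be predictable \cite{granger}, and tests for nonlinear models therefore use higher-order correlations and the model inputs \cite{billings}. In density forecasting, randomized forecasters can be calibrated without being ideal \cite{gneiting}.

We know of two earlier mechanisms that give \emph{independent} residuals. The first is the all-pass filter \cite{breidt}. It has infinite memory in the noise, and its output is independent only in the Gaussian case. The second is the posterior matching scheme of Shayevitz and Feder \cite{sf} for communication with feedback. It can be read as a recurrent forecaster with independent residuals, whose state starts from an independent random seed. Theorem~\ref{th:random} modifies that scheme so that it forgets its state.

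The closest one-step idea comes from cryptography. Vatedka, Kashyap and Thangaraj \cite{vkt} use compactly supported characteristic functions to hide a message exactly in a sum, and show that light tails do not allow this in their setting. They design the laws of both summands. Here the noise law is given, and the hidden variable must be a deterministic function of the noise. Theorem~\ref{th:one} uses their masks and meets this requirement. Theorem~\ref{th:flex} needs a different mechanism, because it covers laws for which one-step hiding is impossible. We are not aware of an earlier characterization for finite windows.

Our tools come from the moment problem \cite{akhiezer,stoyanov} and from weighted approximation \cite{koosis,poltoratski}. We also borrow the ideas of removing randomization \cite{dww} and of stochastic localization \cite{eldan}.

\section{White residuals with a fixed window}
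\label{sec:fixed}

Let $G=(V,E)$ be a finite graph. The \emph{innovations} $\eta_v[t]$, for $v\in V$ and $t\in\mathbb Z$, are independent real random variables, and $\eta_v[t]$ has law $\mu_v$. The signal is
\[
x[t]=m[t]+\eta[t]\in\R^V,
\]
where $m[t]$ is determined by the past and $\eta[t]$ is independent of the past. The signal is an \emph{autoregression of order $p$} if $m[t]$ is a fixed Borel function of $x[t-1],\dots,x[t-p]$. It is a \emph{finite moving average} if $m[t]$ is a fixed Borel function of finitely many preceding innovations. \emph{Pure noise}, $m=0$, belongs to both classes, with $p=0$.

A \emph{forecaster with window $\tau$} is $\hat x[t]=\Gamma(x[t-1],\dots,x[t-\tau])$ for a Borel map $\Gamma$. It is deterministic and time-invariant. Its residuals are
\begin{equation}\label{eq:res}
r[t]=x[t]-\hat x[t]=\eta[t]+d[t],\qquad d[t]=m[t]-\hat x[t].
\end{equation}
They are \emph{white} if all the variables $r_v[t]$ are mutually independent.

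For centered noise of finite variance, $\EE\, d_v[t]^2$ is the excess mean squared error. If $d_v[t]$ is constant, the forecast is optimal up to an offset. If the residual also has median zero, as assumed in \cite{za22}, the forecast is a conditional median.

A density is \emph{unimodal} if it is nondecreasing to the left of some point and nonincreasing to its right.

\begin{theorem}\label{th:flex}
Assume that
\begin{enumerate}[label=\textnormal{(\textbf{Ass\arabic*})},leftmargin=2cm]
\item the signal is an autoregression of order $p\ge0$;
\item\label{a:flex} at some node $o$, the law $\mu_o$ is flexible and has a unimodal density;
\item\label{a:help} at some node $a\ne o$, the law $\mu_a$ has no atoms.
\end{enumerate}
For any numbers $\sigma_v>0$, there is a forecaster with window $p+3$ and white residuals such that each $d_v[t]$ is symmetric with variance $\sigma_v^2$. Moreover, $d[t]$ is a fixed function of the last three innovations at $o$ and $a$.
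\end{theorem}

\begin{theorem}\label{th:rigid}
Suppose that the signal is a finite moving average and that a finite-window forecaster has white residuals. If $d_v[t]$ depends only on innovations with rigid laws, then it is almost surely constant.
\end{theorem}

Call a forecaster \emph{$K$-hop} if its forecast at each node uses only nodes within graph distance $K$.

\begin{corollary}\label{cor:iff}
Consider pure noise with unimodal densities on a connected graph with $|V|\ge2$. Let $K\ge1$ and $v\in V$. There is a finite-window $K$-hop forecaster with white residuals and a nonconstant forecast at $v$ if and only if some node within distance $K$ of $v$ has flexible noise. In that case window $3$ suffices.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{th:rigid}. Conversely, a flexible node $o$ within distance $K$ of $v$ has a neighbor $a$ that is also within distance $K$ of $v$. Apply Theorem~\ref{th:flex} on $\{o,a,v\}$, and forecast zero elsewhere.
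\end{proof}

\begin{remark}[Assumption~\ref{a:flex}]
By duality, a law $\mu$ with finite moments is flexible exactly when some other law $\mu'\le2\mu$ has the same moments. In particular, laws determined by their moments are rigid. The assumption concerns one node only, and all the others may be Gaussian.
\end{remark}

\begin{remark}[Assumption~\ref{a:help}]
The second node makes the forecaster time-invariant. On a single series, the proof works with odd and even times in the roles of $a$ and $o$. It then gives a forecaster that depends on the parity of $t$.
\end{remark}

\begin{remark}[Finite memory in Theorem~\ref{th:rigid}]
This assumption cannot be dropped. For a stationary Gaussian series $x[t]=\theta x[t-1]+\eta[t]$ with $0<|\theta|<1$, the forecast $x[t-1]/\theta$ has independent residuals of variance $\theta^{-2}\,{\rm Var}(\eta[t])$. This is the classical all-pass example.
\end{remark}

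\begin{proof}[Sketch of the proofs]
The forecaster of Theorem~\ref{th:flex} holds a uniform variable $W$ that is independent of all past residuals. It spends $W$ on errors that mask two new innovations, $Y$ at $a$ and then $Z$ at $o$. It must then extract from $(Y,Z)$ alone a new uniform variable $U$ that is independent of both new residuals.

A Laplace mask reveals $Y$ only up to a random finite number of digits. The map $U$ is built so that, given those digits, its dependence on $Z$ is described by a function with vanishing moments. The next digit adds or subtracts a multiple of the primitive of that function. The same digit gives the sign of an exponential mask on $Z$, and the two effects cancel exactly. This needs primitives of every order, which is where flexibility enters.

With rigid noise, a nonconstant function of finitely many innovations has a first nonvanishing moment. No predictable mask can cancel it, and Theorem~\ref{th:rigid} follows. Details are in Appendices~\ref{app:flex} and~\ref{app:rigid}.
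\end{proof}

\section{White residuals with other windows}
\label{sec:other}

\subsection{One lag}

Write $\widehat\mu(s)=\int e^{isx}\dd\mu(x)$. We say that $\mu$ has a \emph{spectral gap} if, for some $B>0$ and some nonzero real $H\in L^\infty(\mu)$, the transform of $H\mu$ vanishes on $[-B,B]$.

\begin{theorem}\label{th:one}
Consider pure noise with atomless laws on one or more nodes. A nonconstant forecaster with window $1$ and white residuals exists if and only if some $\mu_v$ has a spectral gap.
\end{theorem}

\subsection{A random finite window}

Theorem~\ref{th:rigid} fails as soon as the forecaster may occasionally look further back.

\begin{theorem}\label{th:random}
Consider an autoregression of order $p$ with atomless noise laws. Let $\sigma>0$ and $\delta\in(0,1)$. There is a deterministic time-invariant forecaster with white residuals such that each $d_v[t]$ is Laplace distributed with variance $\sigma^2$. Each forecast reads only the last $p+L$ observations, where $L=L_v[t]\ge1$ satisfies $\prob(L>j)=\delta^j$.
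\end{theorem}

\section{Consequences for residual tests}
\label{sec:tests}

\subsection{A bound on the power}

A \emph{residual test} is a possibly randomized decision based on $r[1],\dots,r[T]$, the graph and the map $\Gamma$. It has level $\alpha$ if it rejects with probability at most $\alpha$ whenever the forecast is the conditional mean of the signal.

\begin{corollary}\label{cor:test}
Consider an autoregression of order $p$ with atomless centered noise of finite variance, and let $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item For every $T$ and $\varepsilon>0$, some forecaster with window $p+1$ and excess mean squared error $\sigma^2$ at every node is rejected with probability at most $\alpha+\varepsilon$ by every level-$\alpha$ residual test.
\item Under \ref{a:flex} and \ref{a:help}, one forecaster with window $p+3$ achieves this with $\varepsilon=0$, for all $T$ at once.
\end{enumerate}
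\end{corollary}

\begin{proof}
Any map $\Gamma$ is the conditional mean of the signal $x'[t]=\Gamma(x'[t-1],\dots)+\eta'[t]$, started from a constant window and driven by independent centered noise. The residuals are then $\eta'$. So a level-$\alpha$ test rejects independent centered residuals with probability at most $\alpha$, and (ii) follows from Theorem~\ref{th:flex}.

For (i), use Theorem~\ref{th:random} with variance $\sigma^2/(1-\delta)$, and replace $d_v[t]$ by zero when $L_v[t]>1$. By Appendix~\ref{app:random}, the new forecaster has window $p+1$ and excess error $\sigma^2$. The observed residuals change with probability at most $\delta|V|T$. Take $\delta$ small.
\end{proof}

Part (i) applies to the Gaussian GPVAR model of \cite{za22}. If the noise in Theorem~\ref{th:flex} is symmetric and atomless, the residual signs are independent fair signs. The AZ statistic then has exactly the same law as under the optimal forecaster, for all weights and neighborhoods.

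\subsection{Examples}

Laws with $\EE e^{c|\eta|}<\infty$ for some $c>0$ are determined by their moments, hence rigid. Student and Pareto laws have infinite moments. The standard log-normal law is flexible, since it makes $\sin(2\pi\log x)$ orthogonal to all polynomials \cite{stoyanov}.

A law on a half-line has no spectral gap, because the transform of $H\mu$ extends analytically to a half-plane. A density $f$ that satisfies Krein's condition $\int\log f(x)\,(1+x^2)^{-1}\dd x>-\infty$ has a gap for every $B$. Indeed, take an outer function $O\in H^1$ with $|O|=f$ \cite[Ch.~II]{garnett}, and let $H=\operatorname{Re}(e^{iBx}O)/f$. These facts give Table~\ref{tab:laws}.

For the unit-variance Student density $f(x)=2/(\pi(1+x^2)^2)$, the forecaster is explicit. Let $Q$ be the quantile function of the density proportional to $(\sin(Bx/4)/x)^4$, which has variance $12/B^2$. For pure noise, put
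\[
\hat x[t]=-Q\big(U(x[t-1])\big),\qquad U(x)=\frac{Bx+4\arctan x}{2\pi}\bmod 1 .
\]
Here $e^{2\pi iU(x)}=e^{iBx}(x-i)^2/(x+i)^2$. Closing the contour in the upper half-plane gives $\int e^{2\pi inU(x)}e^{isx}f(x)\dd x=0$ for $n\ge1$ and $|s|\le B$. By conjugation this holds for all $n\ne0$, which is condition \eqref{eq:hidden} of Appendix~\ref{app:one}. The residuals are therefore i.i.d., and the mean squared error is $1+12/B^2$ instead of $1$.

\section{Conclusions}

For unimodal pure noise on at least two nodes, independent residuals certify all finite-window forecasters, up to an offset, exactly when every noise law is rigid. One flexible sensor is enough to defeat every residual test, on every autoregression with unimodal noise. Under Gaussian noise, no sample size gives a uniform guarantee.

The bounds concern Borel forecasters and tests that see only residuals. They do not apply to tests that also use the model inputs, and they leave room for guarantees under smoothness constraints. We do not know whether window $2$ suffices in Corollary~\ref{cor:iff}, or whether unimodality can be removed.

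\appendix

\section{Two auxiliary lemmas}

\begin{lemma}\label{lem:chain}
Let $W_0,\xi_1,\xi_2,\dots$ be independent, with the $\xi_n$ identically distributed. Let $(\rho_n,W_n)=\Psi(W_{n-1},\xi_n)$ for a Borel map $\Psi$. If $W_1$ has the law of $W_0$ and is independent of $\rho_1$, then the $\rho_n$ are i.i.d.
\end{lemma}

\begin{proof}
Suppose that $\rho_1,\dots,\rho_{n-1},W_{n-1}$ are independent and that $W_{n-1}$ has the law of $W_0$. Then $(\rho_n,W_n)$ is independent of $\rho_1,\dots,\rho_{n-1}$ and has the law of $(\rho_1,W_1)$. The claim follows by induction.
\end{proof}

Let $\mc E_B$ be the real span of $\cos sx$ and $\sin sx$ for $|s|\le B$. The next lemma is a classical argument of weighted approximation \cite[Ch.~VI]{koosis}.

\begin{lemma}\label{lem:major}
Let $\mc E$ be $\mc E_B$ or the space of real polynomials. Let $\lambda\neq0$ be a finite real measure such that $\mc E\subset L^1(|\lambda|)$ and $\int\phi\dd\lambda=0$ for all $\phi\in\mc E$. Then there is a continuous function $M$ on $\{\Im\zeta<1\}$ with
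\[
|\phi(\zeta)|\le M(\zeta)\int|\phi|\dd|\lambda|\qquad\text{for all }\phi\in\mc E .
\]
\end{lemma}

\begin{proof}
The function $C(\zeta)=\int(x-\zeta)^{-1}\dd\lambda(x)$ is analytic on $\Im\zeta>0$ and bounded on $\Im\zeta\ge1$. It is not identically zero, since its imaginary part is $\pi$ times the Poisson integral of $\lambda$. Hence $\log|C(t+i)|$ is integrable against $(1+t^2)^{-1}\dd t$ \cite[Ch.~II]{garnett}.

The measure $\lambda$ annihilates $(\phi(x)-\phi(\zeta))/(x-\zeta)$. This is clear for polynomials. For $\mc E_B$ it follows from
$(e^{isx}-e^{is\zeta})/(x-\zeta)=i\int_0^se^{ibx}e^{i(s-b)\zeta}\dd b$.
Thus $\phi(\zeta)C(\zeta)=\int\phi(x)(x-\zeta)^{-1}\dd\lambda(x)$, and
\[
|\phi(t+i)|\le |C(t+i)|^{-1}\int|\phi|\dd|\lambda| .
\]
Let $P_\zeta$ be the Poisson kernel of $\{\Im\zeta<1\}$, and set $B=0$ in the polynomial case. The Poisson--Jensen inequality gives
$\log|\phi(\zeta)|\le B(1-\Im\zeta)+\int P_\zeta(t)\log|\phi(t+i)|\dd t$.
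Inserting the previous bound proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{th:flex}}
\label{app:flex}

Let $f$ be the density of $\mu=\mu_o$. Let $\mc S$ be the linear space of real Borel functions $h$ such that
\[
\sup_z|z|^k|h(z)|<\infty\quad\text{and}\quad\int z^kh(z)f(z)\dd z=0\qquad\text{for all }k\ge0 .
\]

\begin{lemma}\label{lem:nonzero}
There is $h_0\in\mc S$ such that $h_0f$ is not almost everywhere zero.
\end{lemma}

\begin{proof}
\begin{steps}
\item We first find a nonzero $H\in L^\infty(\mu)$ such that all moments of $H\mu$ converge absolutely and vanish. If $\mu$ has finite moments, this is the Hahn--Banach theorem.

Otherwise $\int|x|^l\dd\mu=\infty$ for some integer $l$. Then infinitely many shells $S_j=\{2^j\le|x|<2^{j+1}\}$, $j\ge0$, satisfy $\mu(S_j)\ge2^{-j(l+1)}$. For $k\ge l+2$, take $k+1$ such shells, with indices $j_0<\dots<j_k$ at least $2$ apart. Draw $x_0,\dots,x_k$ independently from $\mu$ conditioned on these shells. The divided-difference measure
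\[
\sum_i\delta_{x_i}\Big/\prod_{n\ne i}(x_i-x_n)
\]
has moment $0$ in each order below $k$, and moment $1$ in order $k$. Its weight at $x_i$ is at most $(2/|x_i|)^k$ in modulus. Its expectation is therefore a measure $H_k\mu$ with the same moments up to order $k$, and
\[
\|H_k\|_\infty+\int|x|^{k-1}|H_k|\dd\mu\le(k+2)2^{k-j_0}.
\]

Start from one copy of $H_{l+2}$. For $k=l+2,l+3,\dots$, let $a_k$ be the $k$th moment of the current measure, and subtract $a_kH_k$. Place $H_k$ beyond the current support, with $|a_k|(k+2)2^{k-j_0}\le2^{-k}$. The limit is the required $H$.

\item Normalize $|H|\le1$. For small $c>0$, the set $I=\{f\ge c\}$ is a bounded nondegenerate interval. Translate so that $0$ is interior to $I$. Let $\beta$ be a smooth probability density supported in $[-1,1]$. Put $\varphi(x)=((Hf)*\beta)(\gamma x)$, with $\gamma$ so large that $(\gamma-1)|x|\ge1$ outside $I$.

Unimodality gives $|\varphi|\le f$ outside $I$, so $|\varphi|\le Cf$ almost everywhere for some $C$. The function $\varphi$ is a Schwartz function. It is nonzero, because $\widehat\beta$ has isolated zeros. All derivatives of $\widehat\varphi$ vanish at $0$.

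\item Let $\Phi$ have Fourier transform $2\widehat\varphi\,1_{(0,\infty)}$. It is a Schwartz function with real part $\varphi$. The transform of $\Phi^2$ is smooth and supported in $[0,\infty)$, so all moments of $\Phi^2$ vanish. The same holds for $\Im(\Phi^2)=2\varphi\Im\Phi$. This function is nonzero, since a nonzero real function cannot have its transform supported in a half-line. Take $h_0=2\varphi\,\Im\Phi/f$ on $\{f>0\}$, and zero elsewhere. After a change on a null set, $|h_0|\le2C|\Phi|$.\qedhere
\end{steps}
\end{proof}

\begin{lemma}\label{lem:S}
\begin{enumerate}[label=(\roman*)]
\item There is a linear map $J:\mc S\to\mc S$ such that $f(z)Jh(z)=\int_{-\infty}^zhf$ almost everywhere.
\item Let $g_1,\dots,g_k$ be bounded Borel functions with compact support, and let $\varepsilon>0$. There are a Borel map $\chi:\R\to\{\pm1\}$ and $h_1,\dots,h_k\in\mc S$ with $\sup|h_j-\chi g_j|\le\varepsilon$.
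\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S(z)=\int_{-\infty}^zhf=-\int_z^\infty hf$. To the left of the mode, $|S(z)|\le f(z)\int_{-\infty}^z|h|$. To its right, $|S(z)|\le f(z)\int_z^\infty|h|$. Set $Jh=S/f$, with value $0$ at the mode and where $f=0$. It is bounded and decays faster than every power. The moments of $S$ vanish by integration by parts.

(ii) Cut an interval $[-R,R]$ containing the supports into finitely many intervals of length at most $\ell$. By Lyapunov's convexity theorem \cite[Thm.~5.5]{rudin}, there is $\chi$ such that every $\chi g_jf$ has integral zero on each of them. For a polynomial $P$, Lemma~\ref{lem:major} with $\lambda=h_0\mu$ and Cauchy's estimates give
\[
\Big|\int P\chi g_jf\Big|\le\ell\,\|g_j\|_\infty\sup_{[-R,R]}|P'|\le C\ell\int|P|\,|h_0|f ,
\]
where $C$ does not depend on $\ell$. By the Hahn--Banach theorem there is $b_j$ with $|b_j|\le C\ell$ and $\int P\chi g_jf=\int Pb_j|h_0|f$ for all $P$. Take $h_j=\chi g_j-b_j|h_0|$, with $\ell$ small.
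\end{proof}

Let $\mc Q$ consist of the finite sums $q(z,u)=\sum_{j\ge1}h_j(z)\big(u^j-\frac1{j+1}\big)$ with $h_j\in\mc S$ and $u\in[0,1]$. The map $J$ acts on $\mc Q$ through the coefficients. Let $\omega=(\epsilon_n,\epsilon_n')_{n\ge1}$ be independent fair signs, and let $\mc F_n$ be generated by those with index less than $n$.

\begin{lemma}\label{lem:U}
There are constants $c_n>0$, $\mc F_n$-measurable functions $q_n\in\mc Q$ with $q_1=0$, and a Borel map $U(\omega,z)\in[0,1]$ with the following property. For every $z$ and $n$, the law of $U(\omega,z)$ given $\mc F_n$ and $\epsilon_n$ has density
\[
1+q_n(z,\cdot)+\epsilon_nc_nJq_n(z,\cdot).
\]
The constant $c_1$ can be changed freely.
\end{lemma}

\begin{proof}
\begin{steps}
\item We construct $q_n$ so that $\kappa_n=1+q_n$ has a positive infimum $b_n$ over all $\omega,z,u$. Each $\kappa_n(z,\cdot)$ is then a probability density on $[0,1]$. Denote its mean by $\bar u_n(z)$ and its variance by $\mc V_n(z)$. The function
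\[
\Delta_n^0(z,u)=\tfrac12\,1_{\{|z|\le n\}}\,\kappa_n(z,u)\,(u-\bar u_n(z))
\]
is a polynomial in $u$ with integral zero. Its coefficients are bounded and compactly supported in $z$. Lemma~\ref{lem:S}(ii) gives a sign $\chi_n(z)$ and $\Delta_n\in\mc Q$ with
\[
|\Delta_n-\chi_n\Delta^0_n|\le\min(b_n/8,\,2^{-n}).
\]
There are finitely many possible $q_n$, so we can choose a nonrandom $c_n>0$ with $c_n|Jq_n|\le b_n/8$. Put
\[
q_{n+1}=q_n+\epsilon_nc_nJq_n+\epsilon_n'\Delta_n .
\]
Then $\kappa_{n+1}\ge\kappa_n/2-b_n/4\ge b_n/4$. Since $q_1=0$, the value of $c_1$ plays no role.

\item Fix $z$. The densities $\kappa_n(z,\cdot)$ form a martingale. Hence $\bar u_n(z)$ is a bounded martingale, and it converges almost surely and in $L^2$ to $U(\omega,z):=\limsup_n\bar u_n(z)$. For $n\ge|z|$,
\[
\EE(\bar u_{n+1}-\bar u_n)^2\ge\EE\Big(\int_0^1u\Delta_n\dd u\Big)^2,
\qquad
\Big|\int_0^1u\Delta_n\dd u\Big|\ge\tfrac12\mc V_n-2^{-n}.
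\]
So $\EE\mc V_n\to0$. For Lipschitz $\psi$, the martingale $\int\psi\kappa_n\dd u$ therefore converges in $L^1$ to $\psi(U)$. Thus $\kappa_{n+1}(z,\cdot)$ is the density of $U$ given $\mc F_{n+1}$. Averaging over $\epsilon_n'$ gives the claim.\qedhere
\end{steps}
\end{proof}

We now prove the theorem. Let $Y\sim\mu_a$ and $Z\sim\mu_o$ be independent.

\begin{steps}
\item \emph{Weights.} Choose $w_n>0$ for $n\ge2$ so small that $\sum_{n\ge2}w_n<1$ and $2\sum_{n\ge2}w_nc_n^{-2}<\sigma_o^2$. Then choose $w_1$ and $c_1$ so that
\[
\sum_{n\ge1}w_n=1,\qquad 2\sum_{n\ge1}w_nc_n^{-2}=\sigma_o^2 .
\]
Write $\bar w_n=w_1+\dots+w_n$ and $b=\sigma_a/\sqrt2$.

\item \emph{Digits of $Y$.} We build nested countable partitions $\mc D_n$ of $\R$ into intervals of length at most $b\log(\bar w_{n+1}/\bar w_n)$. Given $\mc D_n$, cut each cell into four intervals of equal $\mu_a$-mass, which is possible because $\mu_a$ has no atoms. Label them by the four values of $(\epsilon_n,\epsilon'_n)$, and subdivide further to obtain $\mc D_{n+1}$.

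This defines $\omega=\omega(Y)$. Given the cell of $\mc D_n$ that contains $Y$, the signs with index less than $n$ are fixed, and the others are independent and fair. Write $U(Y,Z)$ for $U(\omega(Y),Z)$.

\item \emph{The first mask.} Let $D_a$ have density $e^{-|x|/b}/(2b)$ and be independent of $(Y,Z)$. Put $R_a=Y+D_a$. Given $R_a=r$, the law of $Y$ has density $\pi_r(y)\propto e^{-|r-y|/b}$ with respect to $\mu_a$. Let $\pi_{r,n}$ be its $\mu_a$-conditional expectation given $\mc D_n$.

On a cell of $\mc D_n$, the function $\pi_r$ varies by a factor of at most $\bar w_{n+1}/\bar w_n$. Hence $\bar w_n\pi_{r,n}$ increases to $\pi_r$, $\mu_a$-almost everywhere. Put
\[
\gamma_{r,1}=w_1\pi_{r,1},\qquad \gamma_{r,n}=\bar w_n\pi_{r,n}-\bar w_{n-1}\pi_{r,n-1}\quad(n\ge2).
\]
The function $\gamma_{r,n}$ is nonnegative, is constant on the cells of $\mc D_n$, and has $\mu_a$-integral $w_n$.

Using an independent uniform variable, draw an integer $N$ with
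\[
\prob(N=n\mid Y=y,R_a=r)=\gamma_{r,n}(y)/\pi_r(y).
\]
Given $R_a=r$, the pair $(N,Y)$ has law $\gamma_{r,n}(y)\,\mu_a({\rm d}y)$. In particular, $N$ is independent of $R_a$ and has law $(w_n)$. Moreover, given $R_a$, $N=n$ and the cell of $\mc D_n$ containing $Y$, the law of $Y$ is $\mu_a$ conditioned on that cell.

\item \emph{The second mask.} Let $X$ be an independent exponential variable of mean $1$. Put
\[
D_o=\epsilon_N(Y)\,X/c_N,\qquad R_o=Z+D_o .
\]
By steps 2 and 3, $\epsilon_N(Y)$ is a fair sign independent of $N$. So $D_o$ is symmetric with variance $\sigma_o^2$.

Condition on $R_a$, on $N=n$ and on the cell of $\mc D_n$. Write $c=c_n$, $q=q_n$ and $A(s,u)=\int e^{isz}q(z,u)f(z)\dd z$. For $s\ne0$, the transform of $fJq$ is $iA/s$. Let $\psi$ be bounded and Borel. By Lemma~\ref{lem:U}, the conditional expectation of $e^{isR_o}\psi(U)$ is
\[
\int_0^1\psi(u)\,\frac12\sum_{\pm}\frac{c}{c\mp is}\Big[\widehat f(s)+\Big(1\pm\frac{ic}{s}\Big)A(s,u)\Big]\dd u .
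\]
The terms containing $A$ cancel, because
\[
\frac{c}{c\mp is}\Big(1\pm\frac{ic}s\Big)=\pm\frac{ic}{s}.
\]
Averaging over the cell and over $N$ gives
\[
\EE\big[e^{isR_o}\psi(U)\mid R_a\big]=\widehat f(s)\sum_n\frac{w_nc_n^2}{c_n^2+s^2}\int_0^1\psi(u)\dd u .
\]
By continuity this also holds at $s=0$. Hence $R_a$, $R_o$ and $U(Y,Z)$ are mutually independent, and $U(Y,Z)$ is uniform.

\item \emph{The forecaster.} For each other node $v$, let $D_v$ be an independent centered Gaussian variable with variance $\sigma_v^2$. All the auxiliary variables can be generated from one uniform variable $W$, independent of $(Y,Z)$. So there are Borel maps with $D_v=g_v(W)$ for $v\ne o$, and $D_o=g_o(W,Y)$. Define
\begin{gather*}
W[t]=U(\eta_a[t-1],\eta_o[t]),\\
d_v[t]=g_v(W[t-1])\quad(v\ne o),\qquad d_o[t]=g_o(W[t-2],\eta_a[t-1]).
\end{gather*}
These errors use only the last three innovations at $o$ and $a$. Since $\eta[s]=x[s]-m[s]$, the forecaster $\hat x[t]=m[t]-d[t]$ has window $p+3$.

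Group the innovations and the residuals into blocks
\[
\xi[t]=\big((\eta_v[t-1])_{v\ne o},\,\eta_o[t]\big),\qquad
\rho[t]=\big((r_v[t-1])_{v\ne o},\,r_o[t]\big).
\]
The $\xi[t]$ are i.i.d., and $W[t]$ is a function of $\xi[t]$. The block $\rho[t]$ is a fixed function of $W[t-2]$ and $\xi[t]$. By step 4, the entries of $\rho[t]$ and the variable $W[t]$ are mutually independent. Lemma~\ref{lem:chain} shows that the even-indexed blocks $\rho[t]$ are independent, and likewise the odd-indexed ones. The two families depend on disjoint sets of innovations. So the residuals are white.\qed
\end{steps}

\section{Proof of Theorem~\ref{th:rigid}}
\label{app:rigid}

\begin{lemma}\label{lem:nohide}
Let $\xi_1,\dots,\xi_n$ and a random element $W$ be independent, where each $\xi_j$ has a rigid law. Let $\rho_j=\xi_j+g_j(\xi_1,\dots,\xi_{j-1},W)$ with $g_j$ Borel. Let $H$ be a bounded complex function of $\xi_1,\dots,\xi_n$. If $\EE[He^{i\sum_js_j\rho_j}]=0$ for all $s\in\R^n$, then $H=0$ almost surely.
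\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$, $H$ is a constant with mean zero.

Let $n\ge1$ and suppose that $H\ne0$. The functions $H_k=\EE[H\xi_n^k\mid\xi_1,\dots,\xi_{n-1}]$ are bounded. By rigidity and Fubini's theorem they do not all vanish. Let $k$ be the first index with $H_k\ne0$. Taylor's formula gives
\[
\EE[He^{is_n\xi_n}\mid\xi_1,\dots,\xi_{n-1},W]=\frac{(is_n)^k}{k!}H_k+O(|s_n|^{k+1}),
\]
with a nonrandom constant in the error. Multiply by $e^{is_ng_n}e^{i\sum_{j<n}s_j\rho_j}$ and take expectations; the left side gives zero. Divide by $s_n^k$ and let $s_n\to0$. Dominated convergence gives $\EE[H_ke^{i\sum_{j<n}s_j\rho_j}]=0$. By induction $H_k=0$, a contradiction.
\end{proof}

Let $\theta$ be so small that $\widehat\mu_v(\theta)\ne0$, and put
\begin{equation}\label{eq:H}
H=e^{i\theta d_v[t]}-\EE e^{i\theta d_v[t]} .
\end{equation}
Let $\Xi$ be a bounded function of the residuals before time $t$. Whiteness gives $\EE[e^{i\theta r_v[t]}\Xi]=\EE e^{i\theta r_v[t]}\,\EE\Xi$. Since $\eta_v[t]$ is independent of the past, we can divide by $\widehat\mu_v(\theta)$ to obtain
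\begin{equation}\label{eq:orth}
\EE[H\,\Xi]=0 .
\end{equation}

The variable $d_v[t]$ depends on finitely many innovations. List them as $\xi_1,\dots,\xi_n$ in nondecreasing order of time, and let $W$ collect all the other innovations. By \eqref{eq:res}, the corresponding residuals have the form required in Lemma~\ref{lem:nohide}. So $H=0$. Thus $|\EE e^{i\theta d_v[t]}|=1$ for all small $\theta$, and $d_v[t]$ is constant.\qed

\section{Proof of Theorem~\ref{th:one}}
\label{app:one}

\begin{lemma}\label{lem:pure}
Let $\mu$ be atomless with a spectral gap $[-B,B]$. There is a Borel map $U:\R\to[0,1]$ such that, for all bounded Borel $\psi$ and all $|s|\le B$,
\begin{equation}\label{eq:hidden}
\int e^{isx}\psi(U(x))\dd\mu(x)=\widehat\mu(s)\int_0^1\psi(u)\dd u .
\end{equation}
\end{lemma}

\begin{proof}
\begin{steps}
\item We claim that for each $k\ge1$ there is $C_k$ with
\begin{equation}\label{eq:tail}
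\sup_{|x|\le k}|\phi'(x)|\le C_k\int_{|x|>k}|\phi|\dd\mu\qquad\text{for all }\phi\in\mc E_B .
\end{equation}
By Lemma~\ref{lem:major} and Cauchy's estimates, it suffices to bound $\int|\phi|\dd\mu$ by a multiple of the tail integral. If this fails, there are $\phi_n$ with $\int|\phi_n|\dd\mu=1$ whose tail integrals tend to zero. By Lemma~\ref{lem:major} and Montel's theorem, a subsequence converges locally uniformly to an analytic function $\phi$ on $\{\Im\zeta<1\}$.

By Fatou's lemma, $\phi=0$ $\mu$-almost everywhere on $\{|x|>k\}$. This set has positive mass, because a compactly supported law has no spectral gap. Since $\mu$ is atomless, $\phi$ has uncountably many zeros and vanishes identically. Then $\int|\phi_n|\dd\mu\to0$ along the subsequence, a contradiction.

\item Let $\mc T$ be the span of the products $\phi(x)\psi(u)$, with $\phi\in\mc E_B$ and $\psi$ real, bounded and Borel. Put $K_0=\emptyset$ and $K_k=[-k,k]$. We define inductively $U$ on $K_k$, and $\kappa_k$ on $K_k^c\times[0,1]$, such that $|\kappa_k-1|\le1-2^{-k}$, $\int_0^1\kappa_k(x,u)\dd u=1$, and
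\begin{equation}\label{eq:stage}
\int_{K_k}\Psi(x,U(x))\dd\mu+\int_{K_k^c}\int_0^1\Psi\kappa_k\dd u\dd\mu=\int_\R\int_0^1\Psi\dd u\dd\mu\qquad(\Psi\in\mc T).
\end{equation}
Start with $\kappa_0=1$. Given stage $k$, cut $K_{k+1}\setminus K_k$ into finitely many intervals $I$ of length at most $\ell$. On each $I$, let $U$ push $\mu|_I$ forward to the measure with density $w_I(u)=\int_I\kappa_k(x,u)\dd\mu(x)\le2\mu(I)$. This is possible because $\mu$ is atomless. The error is
\[
\Lambda(\Psi)=\int_{K_{k+1}\setminus K_k}\Big(\int_0^1\Psi\kappa_k\dd u-\Psi(x,U(x))\Big)\dd\mu .
\]
On each $I$, compare both terms with $\int\Psi(x_I,u)w_I(u)\dd u$ for a fixed $x_I\in I$. By \eqref{eq:tail},
\[
|\Lambda(\Psi)|\le4\ell\int_0^1\sup_{x\in K_{k+1}}|\partial_x\Psi|\dd u\le4\ell C_{k+1}\int_{K_{k+1}^c}\int_0^1|\Psi|\dd u\dd\mu .
\]

\item Choose $\ell$ with $4\ell C_{k+1}\le2^{-k-2}$. The Hahn--Banach theorem represents $\Lambda$ by a function $g$ on $K_{k+1}^c\times[0,1]$ with $|g|\le2^{-k-2}$. Put $\bar g(x)=\int_0^1g(x,u)\dd u$. For $\Psi\in\mc T$, the function $\int_0^1\Psi\dd u$ lies in $\mc T$ and is annihilated by $\Lambda$. Hence $g-\bar g$ also represents $\Lambda$. The function $\kappa_{k+1}=\kappa_k+g-\bar g$ completes the induction. Letting $k\to\infty$ in \eqref{eq:stage} gives \eqref{eq:hidden}.\qedhere
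\end{steps}
\end{proof}

Suppose that $\mu_o$ has a gap $[-B,B]$. Let $\nu$ have density proportional to $(\sin(Bx/4)/x)^4$, so that $\widehat\nu$ vanishes outside $[-B,B]$. Let $Q$ be its quantile function. Put $d_o[t]=Q(U(\eta_o[t-1]))$, and $d_v=0$ at the other nodes. Then
\[
\EE\big[e^{isr_o[t]}\psi(U(\eta_o[t]))\big]=\widehat\nu(s)\,\widehat\mu_o(s)\int_0^1\psi(u)\dd u
\]
for every $s$. For $|s|\le B$ this is \eqref{eq:hidden}, and otherwise both sides vanish. So $r_o[t]$ is independent of $U(\eta_o[t])$, and Lemma~\ref{lem:chain} gives whiteness.

Conversely, suppose that no law has a gap and that a forecaster with window $1$ has white residuals. The variable $H$ in \eqref{eq:H} is a function of $\eta[t-1]$, while $d[t-1]$ is a function of $\eta[t-2]$. By \eqref{eq:orth},
\[
\EE\big[He^{i\langle s,\eta[t-1]\rangle}\big]\,\EE e^{i\langle s,d[t-1]\rangle}=0\qquad(s\in\R^V).
\]
So the first factor vanishes on some cube $[-B,B]^V$. By duality, $\mc E_B$ is dense in every $L^1(\mu_v)$. Products of its elements therefore span a dense subspace of $L^1(\bigotimes_v\mu_v)$. Hence $H=0$ for all small $\theta$, and the forecast is constant.\qed

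\section{Proof of Theorem~\ref{th:random}}
\label{app:random}

We treat each node separately, using only its own innovations, and drop the index $v$. Let $\nu$ be the Laplace law with scale $b=\sigma/\sqrt2$, and let $Q$ be its quantile function.

\begin{steps}
\item Cut $\R$ into intervals $I$ of length $b\log(1/(1-\delta))$. On each $I$ of positive mass, put $\varrho(x)=\mu(I\cap(-\infty,x])/\mu(I)$. Let $A=\{\varrho\le1-\delta\}$, and let $U_0=\varrho/(1-\delta)$ on $A$. Then $\mu(A)=1-\delta$, and $U_0$ is uniform given $A\cap I$.

\item Let $\eta\sim\mu$ and $D\sim\nu$ be independent. Let $\mu^r$ be the law of $\eta$ given $\eta+D=r$. Its density with respect to $\mu$ is positive, and varies by a factor of at most $1/(1-\delta)$ on each $I$. So for Borel $S\subset[0,1]$,
\[
\mu^r\big(A\cap I\cap\{U_0\in S\}\big)\le\mu^r(I)\,{\rm Leb}(S).
\]
Summing over $I$ shows that the image of $\mu^r|_A$ under $U_0$ is at most Lebesgue measure. The difference has mass $\mu^r(A^c)$.

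Define $U(x,r)=U_0(x)$ on $A$. On $A^c$, let $U(\cdot,r)$ be the monotone map that pushes the atomless measure $\mu^r|_{A^c}$ to this difference. It is built from distribution and quantile functions, so it is jointly Borel. Then $U(\eta,\eta+D)$ is uniform and independent of $\eta+D$.

\item Consider the recursion $d[t+1]=Q\big(U(\eta[t],\eta[t]+d[t])\big)$. When $\eta[t]\in A$, the right side does not depend on $d[t]$. So the recursion defines $d[t]$ as a fixed function of the last
\[
L=\min\{j\ge1:\eta[t-j]\in A\}
\]
innovations, and $\prob(L>j)=\delta^j$. The event $\{L=1\}$ depends on $\eta[t-1]$ only. Given this event, $d[t]=Q(U_0(\eta[t-1]))$ has law $\nu$.

\item Start the same recursion at time $-n$ from an independent variable of law $\nu$. By step 2 and Lemma~\ref{lem:chain}, its errors have law $\nu$ and its residuals are i.i.d. On any fixed finite set of times, it agrees with the process of step 3 with probability tending to one as $n\to\infty$. So that process has the same properties. Take $\hat x[t]=m[t]-d[t]$.\qed
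\end{steps}

\end{document}
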